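# A CONVERSE TO THE DOUBLE KERNEL PRINCIPLE ON CONVEX CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double kernel method chooses among density estimates by measuring their $L_1$ distances to a more accurate pilot estimate. We ask whether a nearly optimal choice can be made where no accurate pilot exists. Let $\mathcal F$ be a convex class of densities on the real line. Suppose that for any two densities $g_1,g_2$, some rule based on $n$ observations picks an index $I$ such that

$$\int|g_I-f|\le C\min_i\int|g_i-f|+\epsilon_n$$

with probability at least $2/3$, for all $f\in\mathcal F$. If $C<1.116$ and $\epsilon_n\to0$, then a uniformly consistent pilot exists, and so $C=1$ is attainable too. For convex classes with an integrable envelope, the exact threshold is $C_2=1.3408\ldots$, and below it there is a quantitative converse. The symmetric $p$-stable laws define constants $C_p$ that increase from $1$ to $C_2$ as $p$ goes from $1$ to $2$. If $C<C_p$, then $f$ can be estimated with error $O(\epsilon_n^{1/p})$ from $O(n^2)$ observations. At $C=C_p$, no exponent above $1/p$ is valid for all such classes, and $n^2$ cannot in general be replaced by $o(n^2)$.

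**Keywords and phrases.** Density estimation. Double kernel method. Pilot estimate. Oracle inequality. Convex class. Stable laws.

**Mathematics Subject Classifications:** 62G07, 62C20, 60E07.

## Section 1: INTRODUCTION

Let $X_1,\ldots,X_n$ be i.i.d. with an unknown density $f$ on the real line, and let $\|\cdot\|$ denote the $L_1$ norm. Devroye (1989) proposed to tune a kernel estimate by bringing it as close as possible to a second kernel estimate of higher order. On a class of smooth densities, the second estimate is the more accurate one and can stand in for $f$. The selected estimate is then asymptotically within a factor $C$ of the best, where $C$ can be taken near one. Behind the method is a general principle: to choose well, first find a better estimate. We call such an estimate a pilot. The subject of this paper is whether a pilot is necessary.

In $L_2$ it is not. Cross-validation is asymptotically optimal for all bounded densities (Stone, 1984). Given two square integrable candidates, the least squares criterion finds the one nearer to $f$, up to $O(1/\sqrt n)$, uniformly over all densities bounded by $2$. No estimate is uniformly consistent on that class.

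In $L_1$, the minimum distance method of Yatracos (1985) and Devroye and Lugosi (1996, 1997, 2001) needs no pilot either, but its factor is $3$. Mahalanabis and Štefankovič (2008) showed that $3$ is best possible for a natural family of rules. Bousquet, Kane and Moran (2019) proved this for all rules that return one of the candidates, when $f$ is unrestricted. One might expect prior information about $f$ to lower the factor gradually from $3$ to $1$. We will see that when the information is convex, the last part of this descent is a jump.

We need two quantities. Rules and estimates may be randomized throughout. For a class $\mathcal F$ of densities and $C\ge1$, let $\epsilon_n(C)$ be the infimum of all $\epsilon\ge 0$ with the following property: for every pair of densities $g_1,g_2$, there is a rule $I=I(X_1,\ldots,X_n)\in\{1,2\}$ with

$$\inf_{f\in\mathcal F}\mathbf P_f\Big\{\|g_I-f\|\le C\min_i\|g_i-f\|+\epsilon\Big\}\ge\frac23 .$$

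The candidates need not belong to $\mathcal F$. They could be any two density estimates computed from other data. Let $\delta_n$ be the infimum of all $\delta$ for which some estimate $\hat f_n$ satisfies

$$\inf_{f\in\mathcal F}\mathbf P_f\{\|\hat f_n-f\|\le\delta\}\ge\frac23 .$$

The minimum distance method gives $\epsilon_n(3)=O(1/\sqrt n)$ for every class. Picking the candidate nearer to a pilot gives

$$\epsilon_n(1)\le2\delta_n .\tag{1}$$

This is the double kernel principle in its barest form, and we want to reverse it.

For $1<p\le2$, let $Z_p$ have characteristic function $e^{-|\omega|^p}$, and define

$$C_p=\min\Big\{C\ge1:\ C^2\,\mathbf E\max(|Z_p|,b)\ge b+C\,\mathbf E|Z_p|\ \text{ for all }b\ge0\Big\}.\tag{2}$$

These constants increase continuously from $1$ to $C_2=1.3408\ldots$ (Lemma P1). An envelope of $\mathcal F$ is a function $\Phi$ such that $f\le\Phi$ almost everywhere, for each $f\in\mathcal F$. We prove the following.

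A. For every convex class, if $\epsilon_n(C)\to0$ for some $C<(1+\sqrt{21})/5=1.1165\ldots$, then $\delta_n\to0$ (Theorem C1).

B. For every convex class with an envelope of integral at most $B$, and every $C<C_p$,
$$\delta_N\le c\,\epsilon_n(C)^{1/p}\qquad\text{for all } n\ge 1,\ N\ge cn^2,$$
where $c$ depends on $p$, $C$ and $B$ only (Theorem P1).

C. At $C=C_p$, such a bound fails for every exponent above $1/p$. For each $C>C_2$, there is a uniformly bounded convex class with $\epsilon_n(C)\to0$ and $\inf_N\delta_N>0$. The sample size $n^2$ in B cannot be lowered in order (Theorem S1).

So on a convex class with an integrable envelope, the infimum of the attainable factors is either $1$ or at least $C_2$, and $C_2$ is the largest number with this property. For $1<C<C_2$, the critical exponent in the converse is $1/p$, where $C_p=C$.

The closest earlier work concerns two neighboring problems. The first is the estimation of an $L_1$ distance. It is known to be almost as hard as estimating the whole function for Hölder classes in white noise (Lepski, Nemirovski and Spokoiny, 1999) and for finite alphabets (Jiao, Han and Weissman, 2018). The second is goodness-of-fit testing. Weak compactness arguments for the existence of consistent procedures go back to Le Cam and Schwartz (1960), and Ermakov (2021) links uniformly consistent tests on convex sets with compactness. Gerber and Polyanskiy (2024) observed a quadratic relation between the sample sizes for testing and for estimation in several classical models. Jia and Polyanskiy (2025) proved one direction of it, up to logarithms, for convex orthosymmetric Gaussian sequence models. A rule with $C>1$ need not estimate any distance, and it may overlook departures far larger than $\epsilon_n(C)$. Our results measure how much it can overlook.

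The proofs use several known ideas. We build stable laws by the series of LePage, Woodroofe and Zinn (1981). That stable laws should appear at all is suggested by Aldous's (1981) work on subspaces of $L_1$. Lemma P2 uses a multiplication law of the kind studied by Zolotarev (1986). Lemma P4 is a form of the pinning lemma of Montanari (2008) and Raghavendra and Tan (2012). The examples use the energy increment argument of Frieze and Kannan (1999).

The scope of the results is limited in three ways. They concern methods that can handle an arbitrary pair of candidates and must return one of them, so they do not cover bandwidth rules that exploit the special form of kernel estimates. The pilot in B comes from a minimax theorem and is not explicit. Finally, without an envelope, we only locate the threshold between $1.1165\ldots$ and $C_2$.

## Section 2: CONSISTENCY

**The statement.** In this section, convexity is the only condition on the class.

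**Theorem C1.** *For a convex class $\mathcal F$ of densities, the following are equivalent.*

A. *$\mathcal F$ is totally bounded in $L_1$.*

B. *$\delta_n\to0$.*

C. *$\epsilon_n(1)\to0$.*

D. *$\epsilon_n(C)\to0$ for some $C<(1+\sqrt{21})/5$.*

The proof produces a random perturbation of a density that the data cannot reveal, and two candidates whose ranking is reversed by it. The first two lemmas will be used again in Section 3.

**Priors and blends.** A prior $\rho$ is always a finitely supported probability measure on $\mathcal F$. We write

$$\bar f=\sum_f\rho(f)f,\qquad r(\rho)=\sum_f\rho(f)\|f-\bar f\|,\qquad P_\ell(\rho)=\sum_f\rho(f)f^{\otimes\ell}.$$

Let $K_\ell(\rho)=\mathrm{KL}(P_\ell(\rho),\bar f^{\otimes\ell})$, where $\mathrm{KL}(g,g')=\int g\log(g/g')$.

Let $f_1,f_2,\ldots$ be i.i.d. with law $\rho$. Independently, let $w_1,w_2,\ldots$ be finitely many nonnegative weights, possibly random, with sum at most one. By convexity, the *blend*

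$$f^*=\bar f+\sum_iw_i(f_i-\bar f)$$

is a random member of $\mathcal F$.

To draw $\ell$ observations from $f^*$, give each the label $i\ge1$ with probability $w_i$, and the label $0$ otherwise. Then draw it from $f_i$ or from $\bar f$ accordingly. Let $n_i$ be the number of labels equal to $i$. Given the labels, the groups are independent, group $i\ge1$ has density $P_{n_i}(\rho)$, and group $0$ is a sample from $\bar f$. Since the $L_1$ distance and the divergence are convex,

$$\|\mathbf E (f^*)^{\otimes\ell}-\bar f^{\otimes\ell}\|\le\mathbf E\sum_{i\ge1}\|P_{n_i}(\rho)-\bar f^{\otimes n_i}\|,\tag{3}$$

$$\mathrm{KL}\big(\mathbf E (f^*)^{\otimes\ell},\bar f^{\otimes\ell}\big)\le\mathbf E\sum_{i\ge1}K_{n_i}(\rho).\tag{4}$$

**Two rival candidates.** A candidate whose error is concentrated on a small set absorbs almost the full cost of a perturbation. A candidate whose error is spread out may absorb much less.

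**Lemma C1.** *Let $1\le C<D\le2$, $\kappa=(D-C)(D-1)/4$ and $\eta=\kappa/4$. Let $\bar f$ be a density. Let $T$ be a random integrable function with $\mathbf ET(x)=0$ for almost all $x$, and with $t=\mathbf E\|T\|\in(0,\infty)$. Assume that a number $w$ and a density $g_2$ satisfy*

$$(D-1)t\le w\le\eta,\qquad\|g_2-\bar f\|\ge Dw-\eta t,\qquad\mathbf E\|g_2-\bar f-T\|\le\frac{w+t}D+\eta t.\tag{5}$$

*Then there is a density $g_1$ with $\|g_1-\bar f\|=w$ such that*

$$\|g_2-\bar f\|-C\|g_1-\bar f\|\ge\kappa t,\qquad\mathbf E\big\{\|g_1-\bar f-T\|-C\|g_2-\bar f-T\|\big\}\ge\kappa t .$$

**Proof.** There are $\lfloor1/w\rfloor\ge1/(2w)$ disjoint intervals of $\bar f$-mass $w$. One of them, $A$, has $\int_A\mathbf E|T|\le2wt$. Cut $A$ into two parts of equal mass. Let $g_1$ equal $2\bar f$ on one part, $0$ on the other, and $\bar f$ off $A$. Jensen's inequality on $A$ gives

$$\mathbf E\|g_1-\bar f-T\|\ge w+\int_{A^c}\mathbf E|T|\ge w+t-2\eta t .$$

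The first difference in the conclusion is at least $(D-C)w-\eta t\ge(4\kappa-\eta)t$. The second is at least $(1-C/D)(w+t)-(2+C)\eta t\ge(2\kappa-4\eta)t=\kappa t$. $\square$

**Lemma C2.** *For every $\alpha\in(0,1]$ there is an integer $J=J(\alpha)$ with the following property. Assume that $\epsilon_n(C)<\epsilon$, that $\bar f\in\mathcal F$, and that $f^*$ is a random member of $\mathcal F$. If some densities $g_1,g_2$ satisfy*

$$\|g_2-\bar f\|-C\|g_1-\bar f\|\ge\epsilon,\qquad\mathbf P\{\|g_1-f^*\|-C\|g_2-f^*\|\ge\epsilon\}\ge\alpha,$$

*then $\|\mathbf E(f^*)^{\otimes Jn}-\bar f^{\otimes Jn}\|\ge\alpha$.*

**Proof.** Take a rule for $g_1,g_2$ with remainder less than $\epsilon$. Under $\bar f$ it picks $1$ with probability at least $2/3$. Under any $f^*$ in the displayed event, it picks $2$ with probability at least $2/3$. Apply it to $J$ disjoint blocks and take a majority vote, with $J$ odd and so large that the vote errs with probability at most $\alpha/6$ in both cases. The vote is $2$ with probability at most $\alpha/6$ under $\bar f^{\otimes Jn}$, and at least $2\alpha/3$ under the mixture. The $L_1$ distance is at least twice the difference. $\square$

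**Invisible priors.**

**Lemma C3.** *If $\mathcal F$ is convex and not totally bounded, there is an $r>0$ such that for every $\ell$,*

$$\inf\big\{\|P_\ell(\rho)-\bar f^{\otimes\ell}\|:\ r(\rho)\ge r\big\}=0 .$$

**Proof.** We use two forms of the Dunford–Pettis criterion (Albiac and Kalton, 2006, Section 5.2, after passing to an equivalent probability measure). For a set of densities, each of the following is equivalent to relative weak compactness in $L_1$:

- for every $\gamma>0$ there is an integrable $\Phi\ge0$ with $\sup_f\int(f-\Phi)_+\le\gamma$;
- $\sup_f\int_{A_j}f\to0$ for every sequence of disjoint sets $A_j$.

Assume first that $\mathcal F$ is relatively weakly compact. It contains an infinite separated sequence. Passing to a subsequence, we obtain densities $f_j$ that converge weakly to a density $f_\infty$, with $\|f_j-f_\infty\|\ge2r$ for some $r>0$. Since

$$\int(f_j^{\otimes\ell}-\Phi^{\otimes\ell})_+\le\ell\int(f_j-\Phi)_+,$$

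the tensor powers are relatively weakly compact. Their integrals over rectangles converge, so $f_j^{\otimes\ell}\to f_\infty^{\otimes\ell}$ weakly. By Mazur's theorem, for any $\gamma\in(0,r)$ some prior on the $f_j$ has $\|P_\ell(\rho)-f_\infty^{\otimes\ell}\|\le\gamma$. Taking marginals gives $\|\bar f-f_\infty\|\le\gamma$. Hence $r(\rho)\ge r$ and $\|P_\ell(\rho)-\bar f^{\otimes\ell}\|\le(\ell+1)\gamma$.

Otherwise, there are $r>0$, disjoint sets $A_j$ and $f_j\in\mathcal F$ with $\int_{A_j}f_j\ge r$. Let $j_1,\ldots,j_L$ be independent and uniform on $\{1,\ldots,M\}$, where $M\ge2L/r$. Let $\rho$ be the law of $f=(f_{j_1}+\cdots+f_{j_L})/L$. The set $A=\bigcup_iA_{j_i}$ has $\int_Af\ge r$, while $\mathbf E\int_A\bar f\le L/M\le r/2$. Thus $r(\rho)\ge r$.

Draw each of $\ell$ observations from $f$ by first choosing one of its $L$ terms. With probability at least $1-\ell^2/(2L)$, no term is chosen twice, and given this event the observations are i.i.d. with density $\bar f$. So $\|P_\ell(\rho)-\bar f^{\otimes\ell}\|\le\ell^2/L$, and $L$ is arbitrary. $\square$

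**Proof of Theorem C1.** The minimum distance estimate is uniformly consistent on every totally bounded class (Yatracos, 1985). Hence A implies B. By (1), B implies C, which implies D.

Assume now that $\mathcal F$ is not totally bounded. Let $C<D=(1+\sqrt{21})/5$, and note that $(2+D)/D^2=5/2$. Take $\kappa,\eta$ from Lemma C1, $r$ from Lemma C3, and an integer $k\ge8/(\eta r)^2$. For any prior with $r(\rho)\ge r$, put

$$S=\frac1k\sum_{i=1}^k(f_i-\bar f),\qquad m(x)=\mathbf E|S(x)|\le2\bar f(x),\qquad\mu=\int m .$$

For i.i.d. centered variables $W_i$, symmetrization and Khintchine's inequality with constant $1/\sqrt2$ (Szarek, 1976) give $\mathbf E|\sum_{i\le k}W_i|\ge\sqrt{k/8}\,\mathbf E|W_1|$. Therefore $\mu\ge r/\sqrt{8k}$, and so $1/k\le\eta\mu$.

Because densities are nonnegative, $S(x)$ has a light lower tail:

$$\mathbf E\,(S(x)+m(x))_-\le\frac{m(x)}4+\frac{\bar f(x)}{2k}.\tag{6}$$

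To see this, fix $x$ with $m>0$, and stop the partial sums of $S$ when they first fall to $-m$ or below. By Doob's inequality, this happens with probability at most $\mathbf ES_-/m=1/2$. If it does not happen, then $(S+m)_-=0$. If it does, the overshoot is at most $\bar f/k$. The sum of the remaining terms then has a negative part with conditional mean at most $\mathbf ES_-=m/2$. This proves (6).

Let $\lambda=\eta/4$, $T=\lambda S$, $t=\lambda\mu$ and $w=2t/D$. As $\mu\le2$, we have $(D-1)t\le w\le\eta$. Define the density

$$g_2=\bar f-\lambda m+tg,$$

where $g$ is uniform on a unit interval so remote that $\int\min(\lambda m,tg)\le\eta t/2$. Then $\|g_2-\bar f\|\ge2t-\eta t=Dw-\eta t$. By (6),

$$\mathbf E\|g_2-\bar f-T\|\le t+\lambda\int\big(m+2\mathbf E(S+m)_-\big)\le\frac52t+\frac\lambda k\le\frac{w+t}D+\eta t .$$

So Lemma C1 supplies a rival $g_1$.

Put $\epsilon=\kappa\lambda r/(2\sqrt{8k})$, so that $\kappa t\ge2\epsilon$. The function $f^*=\bar f+T$ is a blend with $k$ weights. The variable $\|g_1-f^*\|-C\|g_2-f^*\|$ is at most $2$ and has mean at least $2\epsilon$. It is therefore at least $\epsilon$ with probability at least $\alpha=\epsilon/2$.

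Suppose that $\epsilon_n(C)<\epsilon$ for some $n$. Taking marginals does not increase $L_1$ distances, so Lemma C2 and (3) yield

$$\alpha\le k\,\|P_{Jn}(\rho)-\bar f^{\otimes Jn}\| .$$

This holds for all priors with $r(\rho)\ge r$, and $\alpha,k,J,n$ do not depend on the prior. That contradicts Lemma C3. Hence $\epsilon_n(C)\ge\epsilon$ for all $n$, and statement D fails. $\square$

## Section 3: THE ERROR OF THE PILOT

**The main result.**

**Theorem P1.** *Let $1<p\le2$, $1\le C<C_p$ and $B<\infty$. There is a constant $c=c(p,C,B)$ such that every convex class of densities with an envelope of integral at most $B$ satisfies*

$$\delta_N\le c\,\epsilon_n(C)^{1/p}\qquad\text{for all }n\ge1\text{ and }N\ge cn^2 .$$

On such a class, if $\epsilon_n(C)\to0$ for one $C<C_2$, then $\delta_n\to0$ and $\epsilon_n(1)\to0$. Polynomial rates carry over as well: if $C<C_p$ and $\epsilon_n(C)=O(n^{-a})$, then $\delta_n=O(n^{-a/(2p)})$.

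In Section 2 the blends had equal weights. We now take the weights from a Poisson process. Whatever the prior, this makes the perturbation nearly $p$-stable at each point. The price is that a perturbation of size $\delta$ shrinks to one of size $\delta^p$, which explains the exponent.

**The constants.** For an integrable random variable $X$, write

$$G_X(C,b)=C^2\,\mathbf E\max(|X|,b)-b-C\,\mathbf E|X| .$$

If $M>0$ is integrable and independent of $X$, then

$$G_{MX}(C,b)=\mathbf E\{M\,G_X(C,b/M)\}.\tag{7}$$

We also need the moments of stable laws. Let $X$ have characteristic function $\exp(-z\omega^p)$ for $\omega>0$, where $\operatorname{Re}z>0$. For $0<s<p$, we have

$$|x|^s=c_s\int_0^\infty\frac{1-\cos\omega x}{\omega^{1+s}}\,d\omega,\qquad\int_0^\infty\frac{1-e^{-z\omega^p}}{\omega^{1+s}}\,d\omega=\frac{\Gamma(1-s/p)}s\,z^{s/p},$$

with $c_s>0$ and $c_1=2/\pi$. It follows that $\mathbf E|Z_p|=(2/\pi)\Gamma(1-1/p)$, and that

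$$\mathbf E|X|^s=|z|^{s/p}\cos(s\vartheta)\,\mathbf E|Z_p|^s,\qquad\vartheta=\frac{|\arg z|}p<\frac\pi{2p}.\tag{8}$$

**Lemma P1.** *The function $p\mapsto C_p$ is continuous and strictly increasing on $(1,2]$, and tends to $1$ as $p\downarrow1$. For each $p$ there is exactly one $b_p>0$ with $G_{Z_p}(C_p,b_p)=0$. Also, $C_2=e^{b^2/2}=1.3408\ldots$, where $b>0$ solves $\mathbf P\{|Z|\le b\}=e^{-b^2}$ for a standard normal $Z$.*

**Proof.** Put $m=\mathbf E|Z_p|$ and $\psi(b)=\mathbf E\max(|Z_p|,b)$. The function $G_{Z_p}(C,b)$ is strictly increasing in $C\ge1$, and vanishes at

$$C(b)=\frac{m+\sqrt{m^2+4b\psi(b)}}{2\psi(b)} .$$

We have $C(0)=1$ and $C(b)\to1$ as $b\to\infty$. For $b>0$, $C(b)>1$ because $\psi(b)<b+m$. So $C_p=\max_bC(b)>1$. The nonnegative function $G_{Z_p}(C_p,\cdot)$ is strictly convex, as $Z_p$ has a positive density. Its zero $b_p$ is thus unique.

Both the law of $Z_p$ and $m$ depend continuously on $p$. Hence $\psi$ does too, uniformly in $b$. Since $\psi(b)\ge\max(m,b)$, the same is true of $C(b)$, and so $C_p$ is continuous.

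For $p<p'$, $Z_p$ is distributed as $MZ_{p'}$, where $M^{p'}$ has Laplace transform $\exp(-s^{p/p'})$. This $M$ is not degenerate. If $C_p\ge C_{p'}$, then (7) would give $G_{Z_p}(C_p,b_p)>0$. Hence $C_p<C_{p'}$.

Next, $C(b)\le(b+m)/\psi(b)$, and for every $y>0$,

$$1-\frac{\psi(b)}{b+m}=\frac{\mathbf E\min(|Z_p|,b)}{b+m}\le\frac ym+\mathbf P\{|Z_p|>y\}.$$

As $p\downarrow1$, the laws of $Z_p$ are tight and $m\to\infty$. Thus $C_p\to1$.

Finally, (2) is invariant under scaling, so we may replace $Z_2$ by $Z$. With $\varphi$ the standard normal density, $\psi(b)=b\,\mathbf P\{|Z|\le b\}+2\varphi(b)$. The equations $\partial G/\partial b=0$ and $G=0$ become $C^2\mathbf P\{|Z|\le b\}=1$ and $C\varphi(b)=\varphi(0)$. $\square$

The stable laws produced by a prior may be skewed. The next lemma shows that skewness can only help our argument.

**Lemma P2.** *Let $1<p<2$, let $X$ be as in (8), and let $b$ be the $C_p^{-2}$-quantile of $|X|$. Then*

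$$C_p^2\,\mathbf E\max(|X|,b)\le b+C_p\,\mathbf E|X| .$$

**Proof.** Let $Y$ be a standard Cauchy variable independent of $X$. Recall that $\mathbf E|Y|^s=1/\cos(\pi s/2)$ for $0\le s<1$. Put $M=|z|^{-1/p}|Y|^{2\vartheta/\pi}$. By (8), $\mathbf E|MX|^s=\mathbf E|Z_p|^s$ for $0<s<p$. By uniqueness of Mellin transforms, $|MX|$ is distributed as $|Z_p|$. Then (7) gives $\mathbf E\{MG_X(C_p,b_p/M)\}=0$, so the minimum of $G_X(C_p,\cdot)$ is at most zero. This convex function has derivative $C_p^2\,\mathbf P\{|X|\le\cdot\}-1$, so it attains its minimum at $b$. $\square$

**Stable blends.** The following lemma is the main step. It says that a good rule can detect the blend of every prior that is sufficiently spread out.

**Lemma P3.** *Let $p<2$, and let $C$, $B$ and $\mathcal F$ be as in Theorem P1. There are constants $c_0,\alpha>0$, depending only on $p,C,B$, with the following property. If $0<\delta\le2$ and $\epsilon_n(C)<c_0\delta^p$, then there is a law for the weights such that, for every prior with $r(\rho)\ge\delta$, the blend satisfies*

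$$\|\mathbf E(f^*)^{\otimes Jn}-\bar f^{\otimes Jn}\|\ge\alpha,\qquad J=J(\alpha).$$

*The law of the weights does not depend on the prior.*

**Proof.** Put $D=C_p$, and take $\kappa,\eta$ from Lemma C1. The letter $c$ denotes positive constants depending only on $p,C,B$. They do not depend on the small constants $c'$ and $c''$ chosen below.

*Step 1: the perturbation.* Let $\Phi$ be the envelope, and put

$$W_i=f_i-\bar f,\qquad v(x)=(\mathbf E|W_1(x)|^p)^{1/p},\qquad V=\int v .$$

Since $|W_1|\le\Phi$ and $\mathbf E|W_1|\le2\bar f$,

$$\delta\le V\le B,\qquad\mathbf EW_1^2\le v^p\Phi^{2-p},\qquad v^p\le2\bar f\,\Phi^{p-1}.\tag{9}$$

Let $a_1>a_2>\cdots$ be the points of an independent Poisson process on $(0,\infty)$ with intensity $a^{-1-p}$. For $y>0$, define the finite sum $S_y=\sum_{a_i>y}a_iW_i$. For $y'<y$, the variable $S_{y'}(x)-S_y(x)$ is centered and independent of $S_y(x)$. By (9), its variance is at most $v^p(y\Phi)^{2-p}/(2-p)$. By Hölder's inequality, $S_y$ converges as $y\downarrow0$ to a random integrable function $S$, and

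$$\mathbf E\|S-S_y\|\le c\,V^{p/2}(yB)^{1-p/2}.\tag{10}$$

For almost all $x$, $S(x)$ is centered. Its characteristic function at $\omega>0$ is

$$\exp\Big(\int_0^\infty\mathbf E\big\{e^{i\omega aW_1(x)}-1-i\omega aW_1(x)\big\}\,a^{-1-p}\,da\Big)=e^{-z(x)\omega^p},$$

where

$$z=\Gamma(-p)\,|\cos(\pi p/2)|\;v^p\,\big(1-i\beta\tan(\pi p/2)\big),\qquad\beta=\frac{\mathbf E\{|W_1|^p\operatorname{sign}W_1\}}{v^p}\in[-1,1].$$

Where $v=0$, we have $S=0$.

Put $m(x)=\mathbf E|S(x)|$, $\mu=\int m$ and $q=(1+p)/2$. By (8),

$$v/c\le m\le(\mathbf E|S|^q)^{1/q}\le cv .$$

In particular, $V/c\le\mu\le cV$. As $S_y(x)$ is a conditional expectation of $S(x)$, Minkowski's integral inequality gives

$$(\mathbf E\|S_y\|^q)^{1/q}\le c\mu .\tag{11}$$

We fix $y=c'\delta$. By (9) and (10), $c'$ can be chosen so small, depending on $p,C,B$ only, that $\mathbf E\|S-S_y\|\le\kappa\mu/6$.

*Step 2: the candidates.* Let $b(x)$ be the $D^{-2}$-quantile of $|S(x)|$. By Lemma P2,

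$$D^2\,\mathbf E\max(|S|,b)\le b+Dm .\tag{12}$$

The left side is at least $D^2\max(m,b)$, so

$$D(D-1)m\le b\le\frac{Dm}{D^2-1}.$$

Set

$$\lambda=c''\delta^{p-1},\qquad T=\lambda S,\qquad t=\lambda\mu,\qquad w=\frac\lambda D\int b .$$

Then $(D-1)t\le w\le ct\le c\,c''$, so $w\le\eta$ when $c''$ is small.

To keep the second candidate nonnegative, let $\tilde b=\min(b,\bar f/\lambda)$. At points where $\tilde b<b$, we have $\bar f\le c\lambda v$. The last inequality of (9) then gives

$$v\le(c\lambda)^{1/(p-1)}\Phi=(c\,c'')^{1/(p-1)}\delta\,\Phi .$$

Since $b\le cv$ and $\delta\le c\mu$, it follows that $\int(b-\tilde b)\le\eta\mu$ when $c''$ is small.

Choose $x_0$ such that $\chi(x)=\operatorname{sign}(x-x_0)$ satisfies $\int\chi\tilde b=0$. Both functions $\bar f\pm\lambda\chi\tilde b$ are densities, at distance at least $Dw-\eta t$ from $\bar f$. The average of $|\tilde b-S|$ and $|\tilde b+S|$ is $\max(|S|,\tilde b)$. So by (12), one of these two densities, which we call $g_2$, satisfies

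$$\mathbf E\|g_2-\bar f-T\|\le\lambda\int\mathbf E\max(|S|,b)\le\frac{w+t}D .$$

Thus (5) holds, and Lemma C1 supplies $g_1$.

*Step 3: the blend.* Consider

$$Y=\|g_1-\bar f-\lambda S_y\|-C\|g_2-\bar f-\lambda S_y\| .$$

By Lemma C1 and the choice of $y$, $\mathbf EY\ge\kappa t/2$. Both candidates are within $Dw\le ct$ of $\bar f$, so (11) gives $(\mathbf E|Y|^q)^{1/q}\le ct$. By Hölder's inequality,

$$\kappa t/2\le\kappa t/4+ct\,\mathbf P\{Y\ge\kappa t/4\}^{1-1/q}.$$

Hence $\mathbf P\{Y\ge\kappa t/4\}\ge2\alpha$ for some $\alpha=\alpha(p,C,B)>0$ that does not depend on $c''$. Furthermore,

$$\mathbf E\sum_{a_i>y}\lambda a_i=\frac{\lambda y^{1-p}}{p-1}=\frac{c''(c')^{1-p}}{p-1}.$$

We now fix $c''$ so small that Step 2 applies and this mean is at most $\alpha$.

Take as weights the numbers $\lambda a_i$ with $a_i>y$ if their sum is at most one, and take all weights zero otherwise. Their law depends only on $p,C,B,\delta$. By Markov's inequality, the blend equals $\bar f+\lambda S_y$ with probability at least $1-\alpha$. Therefore

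$$\mathbf P\{\|g_1-f^*\|-C\|g_2-f^*\|\ge\kappa t/4\}\ge\alpha .$$

Finally, $\kappa t/4=\kappa c''\delta^{p-1}\mu/4\ge c_0\delta^p$ for a suitable $c_0$. Apply Lemma C2 with $\epsilon=\kappa t/4$. $\square$

**Pinning.** We next need a quantitative substitute for Lemma C3. After enough observations, further data look almost like an i.i.d. sample from the posterior mean.

**Lemma P4.** *Let $\mathcal F$ have an envelope of integral at most $B$. Draw $f$ from any prior, and let $\rho_k$ be the posterior given $X_1,\ldots,X_k$. For every $\sigma>0$ there is a nonrandom $k\le(\log B)/\sigma$ such that $\mathbf EK_\ell(\rho_k)\le\sigma\ell^2/2$ for all $\ell$.*

**Proof.** Let $\bar f_k$ be the mean of $\rho_k$, and let $A_k=\mathbf E\,\mathrm{KL}(f,\bar f_k)$. These numbers are nonnegative, and finite because the prior has finite support. The mean minimizes the expected divergence, so

$$A_0\le\mathbf E\,\mathrm{KL}\Big(f,\Phi\Big/\!\int\Phi\Big)\le\log B .$$

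Let $k$ minimize $A_k+\sigma k$ over $k\ge0$. Then $\sigma k\le\log B$, and $A_k-A_{k+j}\le\sigma j$ for all $j\ge0$. For every $i>k$, we have $A_k=\mathbf E\log(f(X_i)/\bar f_k(X_i))$. By the chain rule,

$$\mathbf EK_\ell(\rho_k)=\sum_{j=0}^{\ell-1}\mathbf E\log\frac{\bar f_{k+j}(X_{k+j+1})}{\bar f_k(X_{k+j+1})}=\sum_{j=0}^{\ell-1}(A_k-A_{k+j})\le\frac{\sigma\ell^2}2.\qquad\square$$

**From priors to the whole class.**

**Lemma P5.** *Let $\mathcal F$ have an envelope of integral at most $B$, and consider estimates based on $N$ observations.*

A. *Let $f_1,\ldots,f_M\in\mathcal F$ be more than $2\delta$ apart. If, under the uniform prior on them, some estimate has error at most $\delta$ with probability at least $2/3$, then $M\le\frac32B^N$.*

B. *If for every prior some $\mathcal F$-valued estimate has error at most $\delta$ with probability at least $3/4$, then $\delta_N\le3\delta$.*

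**Proof.** Let $\phi_j$ be the conditional probability, given the data, that the estimate is within $\delta$ of $f_j$. Then $\sum_j\phi_j\le1$, so

$$\frac23M\le\sum_j\int\phi_jf_j^{\otimes N}\le\int\Phi^{\otimes N}\le B^N .$$

This is part A.

Under the condition of part B, part A shows that $\mathcal F$ has a finite $2\delta$-net, of size $M$ say. Rounding to the net gives, for each prior, an estimate with error at most $3\delta$ with probability at least $3/4$. The randomized estimates with values in the net form a convex, weak-star compact subset of $L_\infty(\mathbb R^N)^M$. The probability of an error at most $3\delta$ is affine and weak-star continuous in the estimate, and affine in the prior. For such a function, the maximum over estimates and the infimum over priors can be interchanged (Fan, 1953). So a single estimate succeeds with probability at least $3/4$ for all $f\in\mathcal F$. $\square$

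**Proof of Theorem P1.** We may assume that $p<2$. Indeed, if $C<C_2$, then $C<C_{p'}$ for some $p'<2$ by Lemma P1, and $\epsilon^{1/p'}\le2\epsilon^{1/2}$ for $\epsilon\le2$.

Take $c_0,\alpha,J$ from Lemma P3. Let $\sigma=\alpha^2/(8J^2n^2)$ and $N\ge(\log B)/\sigma$. We show that $\delta_N\le24\delta$ whenever $\epsilon_n(C)<c_0\delta^p$. This is trivial for $\delta>2$, so let $\delta\le2$.

Use the weights of Lemma P3 and a sample of size $Jn$. The law of the group sizes $n_i$ does not depend on the prior. By Lemma P3, Pinsker's inequality and (4),

$$r(\rho)\ge\delta\quad\text{implies}\quad\mathbf E\sum_{i\ge1}K_{n_i}(\rho)\ge\frac{\alpha^2}2 .$$

Now fix any prior, and apply this implication to the posterior $\rho_k$ of Lemma P4, with the $n_i$ independent of $\rho_k$. We obtain

$$\frac{\alpha^2}2\,\mathbf P\{r(\rho_k)\ge\delta\}\le\frac\sigma2\,\mathbf E\sum_{i\ge1}n_i^2\le\frac{\sigma J^2n^2}2=\frac{\alpha^2}{16}.$$

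Thus $r(\rho_k)\ge\delta$ has probability at most $1/8$. Since $r(\rho_k)$ is the conditional mean of $\|f-\bar f_k\|$ given $X_1,\ldots,X_k$, Markov's inequality gives

$$\mathbf P\{\|f-\bar f_k\|>8\delta\}\le\frac18+\frac18 .$$

The estimate $\bar f_k$ uses at most $N$ observations, and it belongs to $\mathcal F$ by convexity. By Lemma P5, $\delta_N\le24\delta$. Letting $\delta$ decrease, we conclude that

$$\delta_N\le24\big(\epsilon_n(C)/c_0\big)^{1/p}\qquad\text{for }N\ge8J^2\alpha^{-2}n^2\log B.\qquad\square$$

## Section 4: SHARPNESS

**Theorem S1.** *All classes below are convex and consist of densities on $[0,1]$ bounded by $2$.*

A. *For $1<p<2$ there is a $c>0$ such that, for every $u\in(0,1/2]$, some class has*
$$\limsup_{n\to\infty}\epsilon_n(C_p)\le u^p/c\qquad\text{and}\qquad\inf_N\delta_N\ge cu .$$

B. *For every $C>C_2$, some class has $\epsilon_n(C)=O(n^{-1/10})$ and $\inf_N\delta_N>0$.*

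C. *For every $u\in(0,1/2]$ there is a $c>0$ such that, for every large $n$, some class has $\epsilon_n(1)\le8u^4$, and $\delta_N\ge u/4$ for all $N\le cn^2$.*

Letting $u\downarrow0$ in part A rules out every exponent above $1/p$ at $C=C_p$, however many observations the pilot is given. Since $\epsilon_n(C_2)\le\epsilon_n(C_p)$, this extends to $p=2$. Part B shows that the threshold $C_2$ is exact. Part C, with $u$ small, shows that $n^2$ cannot be replaced by $o(n^2)$ in Theorem P1, even for $C=1$ and the exponent $1/2$.

**A decoupling inequality.** In this section $[0,1]$, with Lebesgue measure, serves as a probability space. Our densities have the form $1+Y$, where $Y$ is a centered random variable with $|Y|\le1$. For any density $g_i$ on the line,

$$\|g_i-(1+Y)\|=k_i+\mathbf E|U_i-Y|,\tag{13}$$

where $U_i=\min(g_i,2)-1$ on $[0,1]$, and $k_i=1-\int_0^1\min(g_i,2)\ge0$ is known.

We will show that a candidate can interact with only a few of the variables that make up $Y$. The others act as independent noise. For a random variable $U$ with values in $[-1,1]$ and a random element $R$, define the energy

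$$e(R)=\int_{-1}^1\mathbf E\big\{\mathbf P\{U\le y\mid R\}^2\big\}\,dy\in[0,2].$$

**Lemma S1.** *Let $R$ and $Q$ be independent, and let $Q'$ be a copy of $Q$ independent of $(U,R,Q)$. If $Y=\phi(R,Q)$ is integrable and $Y'=\phi(R,Q')$, then*

$$\big|\mathbf E|U-Y|-\mathbf E|U-Y'|\big|\le\sqrt{2\big(e(R,Q)-e(R)\big)} .$$

**Proof.** For fixed $y$, let $H,L,L'$ be the indicators of $U\le y$, $Y\le y$ and $Y'\le y$. Then $|U-Y|=\int|H-L|\,dy$ and $|H-L|=L+H(1-2L)$, and likewise for $Y'$. Given $R$, the variable $L'$ is independent of $H$ and has the same law as $L$. Therefore

$$\mathbf E|H-L|-\mathbf E|H-L'|=\mathbf E\Big\{\big(\mathbf E\{H\mid R,Q\}-\mathbf E\{H\mid R\}\big)(1-2L)\Big\}.$$

This vanishes for $|y|>1$. Integrate over $[-1,1]$ and apply the Cauchy–Schwarz inequality. $\square$

Against stable noise of unknown size, one of the two candidates is always a safe choice.

**Lemma S2.** *Let $k_1,k_2\ge0$, and let $V_1,V_2$ be integrable and independent of $Z_p$. Put $D_i(s)=k_i+\mathbf E|V_i-sZ_p|$. There is an index $I$ such that $D_I(s)\le C_pD_{3-I}(s)$ for all $s\ge0$.*

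**Proof.** Write $C=C_p$ and $m=\mathbf E|Z_p|$. By symmetry of $Z_p$,

$$D_i(s)=k_i+\mathbf E\max(|V_i|,s|Z_p|)\ge sm .\tag{14}$$

If the claim fails, then after relabeling there are $0\le s<t$ with $D_2(s)>CD_1(s)$ and $D_1(t)>CD_2(t)$. Apply (2) with $b=|V_2|/t$ and take expectations. This gives $D_2(0)+Ctm\le C^2D_2(t)$. So the convex function $y\mapsto D_2(y)+C(t-y)m$ is at most $C^2D_2(t)$ at both ends of $[0,t]$, and hence also at $s$. Then

$$CD_1(t)\le CD_1(s)+C(t-s)m<D_2(s)+C(t-s)m\le C^2D_2(t),$$

a contradiction. $\square$

**Proof of Theorem S1, parts A and B.** Write $[x]=\max(-1,\min(x,1))$, and let $1<p\le2$. On $[0,1]$, define independent copies $Z^{(1)},Z^{(2)},\ldots$ of $Z_p$, and put $\xi_j=[uZ^{(j)}]$. Let $\mathcal F$ consist of the densities

$$f=1+\sum_j\theta_j\xi_j,\qquad\theta_j\ge0,\quad\sum_j\theta_j\le1,$$

with finitely many nonzero coefficients.

The infinitely many densities $1+\xi_j$ are at mutual distance at least $\mathbf E|\xi_1|\ge u\,\mathbf E\min(|Z_p|,1)$. By part A of Lemma P5, $\delta_N\ge\frac u2\mathbf E\min(|Z_p|,1)$ for all $N$.

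For any set $\Lambda$ of indices, $u\sum_{j\in\Lambda}\theta_jZ^{(j)}$ is distributed as $sZ_p$, with $s=u(\sum_\Lambda\theta_j^p)^{1/p}$. Moreover,

$$\mathbf E\Big|\sum_{j\in\Lambda}\theta_j\big(\xi_j-uZ^{(j)}\big)\Big|\le\tau s\,\mathbf E|Z_p|+\zeta ,\tag{15}$$

with the following constants.

- If $p<2$, take $\tau=0$ and $\zeta=\mathbf E(u|Z_p|-1)_+$, by the triangle inequality. Since $\mathbf P\{|Z_p|>y\}=O(y^{-p})$, we have $\zeta=O(u^p)$.
- If $p=2$, take $\zeta=0$ and $\tau=(\mathbf E(|Z_2|-1/u)_+^2)^{1/2}/\mathbf E|Z_2|$, by computing the variance. Then $\tau\to0$ as $u\downarrow0$, and we assume that $\tau<1$.

Let $g_1,g_2$ be given, and let $\eta\in(0,1)$ and $K=\lceil\eta^{-2}\rceil$. For a finite index set $A$, let $e(A)\in[0,4]$ be the sum of the energies of $(\xi_j)_{j\in A}$ with respect to $U_1$ and $U_2$. Start with the empty set. As long as adding at most $K$ indices can increase $e$ by more than $\eta^2/2$, add them. This stops at a set $A$ with $|A|\le8K/\eta^2\le16\eta^{-4}$. The set does not depend on $f$.

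Now let $f\in\mathcal F$. At most $K$ coefficients exceed $1/K$. The terms outside $A$ with $\theta_j\le1/K$ have a sum of standard deviation at most $K^{-1/2}\le\eta$. Remove these terms, apply Lemma S1 to the other terms outside $A$, and then restore independent copies of the removed terms. Each of the three steps costs at most $\eta$. So by (13), $\|g_i-f\|$ is within $3\eta$ of

$$k_i+\mathbf E\Big|U_i-\sum_{j\in A}\theta_j\xi_j-\sum_{j\notin A}\theta_j\xi_j'\Big|,\tag{16}$$

where $(\xi_j')$ is an independent copy of $(\xi_j)$.

The statistic $\hat\theta_j=\sum_{l\le n}\xi_j(X_l)/(n\,\mathbf E\xi_1^2)$ is unbiased for $\theta_j$, with standard deviation at most $1/(\sqrt n\,\mathbf E\xi_1^2)$. For large $n$, define $\eta$ by $\eta^5=48/(\sqrt n\,\mathbf E\xi_1^2)$. By Markov's inequality, $\sum_{j\in A}|\hat\theta_j-\theta_j|\le\eta$ with probability at least $2/3$.

Our rule returns the index $I$ of Lemma S2 for $V_i=U_i-\sum_{j\in A}\hat\theta_j\xi_j$, with the data held fixed. On the event just described, (14), (15) and (16) show that for some $s\ge0$ and both $i$,

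$$\big|\,\|g_i-f\|-D_i(s)\big|\le\tau D_i(s)+\zeta+4\eta .$$

With $C'=C_p(1+\tau)/(1-\tau)$, it follows that

$$\|g_I-f\|\le C'\min_i\|g_i-f\|+(1+C')(\zeta+4\eta).$$

For $p<2$, we have $C'=C_p$ and $\zeta=O(u^p)$, which proves part A. For $p=2$, choose $u$ so small that $C'\le C$. Since $\zeta=0$ and $\eta=O(n^{-1/10})$, part B follows. $\square$

**Proof of Theorem S1, part C.** On $[0,1]$, define a standard normal vector $Z$ in $\mathbb R^d$. Let $\mathcal F$ be the convex hull of the densities $f_a=1+[u\langle a,Z\rangle]$, where $a$ ranges over the unit vectors. Put $\eta=u^4$. For $f=\sum_a\pi_af_a$, let $\theta=\sum_a\pi_aa$. Since $(|x|-1)_+\le x^4/9$,

$$\mathbf E\,|f-1-u\langle\theta,Z\rangle|\le\eta .\tag{17}$$

Given $g_1,g_2$, repeat the energy argument, now conditioning on the projection of $Z$ onto a subspace and adding one dimension at a time. We obtain an orthogonal projection $\Pi$ of rank at most $8/\eta^2$, such that one more dimension adds at most $\eta^2/2$ to the total energy. Apply Lemma S1 with $R=\Pi Z$ and $Q=\langle\theta-\Pi\theta,Z\rangle$. By (13) and (17), $\|g_i-f\|$ is within $2\eta$ of

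$$k_i+\mathbf E\,\big|U_i-u\langle\Pi\theta,Z\rangle-u\,|\theta-\Pi\theta|\,Z'\big|,\tag{18}$$

where $Z'$ is an independent standard normal variable and $|\cdot|$ also denotes the Euclidean norm. So only $\Pi\theta$ and the length $|\theta-\Pi\theta|$ have to be estimated.

The observable vectors $Z(X_l)$ have mean $\gamma\theta$, where $\gamma=\mathbf E\{Z_1[uZ_1]\}\in(0,1)$ and $Z_1$ is the first coordinate of $Z$. Their second moment matrix is the identity, because $f-1$ is an odd function of $Z$. The average of the $\Pi Z(X_l)$ thus estimates $\gamma\Pi\theta$ with mean squared error at most $8/(\eta^2n)$.

Put $Y_l=Z(X_l)-\Pi Z(X_l)$. The average of $\langle Y_l,Y_{l'}\rangle$ over all pairs $l\ne l'$ is unbiased for $\gamma^2|\theta-\Pi\theta|^2$. By the variance formula for U-statistics, its variance is at most

$$\frac4n+\frac{2d}{n(n-1)} .$$

Take $d=\lfloor c'n^2\rfloor$, with $c'=c'(u)>0$ small. For large $n$, Chebyshev's inequality shows that both $\Pi\theta$ and $|\theta-\Pi\theta|$ are estimated within $\eta$, with probability at least $2/3$. Substituting in (18), we then know both distances within $4\eta$. Picking the candidate with the smaller estimated distance gives $\epsilon_n(1)\le8\eta$.

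On the other hand, a spherical cap $\{a:\langle a,a_0\rangle\ge1/2\}$ has normalized measure at most $e^{-d/8}$ (Ball, 1997, Lemma 2.2). So there are at least $e^{d/8}$ unit vectors at mutual distance at least one. By (17), the corresponding densities are at mutual distance at least $\sqrt{2/\pi}\,u-2u^4>u/2$. If $\delta_N<u/4$, part A of Lemma P5 gives $e^{d/8}\le\frac32\,2^N$. For large $n$, this forces $N>cn^2$. $\square$

**Remarks and open questions.** Convexity cannot be omitted from Theorems C1 and P1. Consider the class consisting only of the densities $1+\xi_j$. The statistics $\hat\theta_j$ reveal whether the true index lies in $A$, and identify it if it does. If it does not, (16) does not depend on the index. In both cases the two distances are known within $3\eta$. Hence $\epsilon_n(1)\to0$, although $\inf_N\delta_N>0$.

Two boundary cases remain open. We do not know whether the exponent $1/p$ is itself valid at $C=C_p$, or whether $\epsilon_n(C_2)\to0$ forces $\delta_n\to0$ on convex classes with an integrable envelope. Theorems C1 and P1 apply in particular to methods that can select among any finite number of candidates. The examples treat two candidates only, so the thresholds for longer lists may be higher.

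## Section 5: REFERENCES

F. Albiac and N. J. Kalton, *Topics in Banach Space Theory*, Springer, New York, 2006.

D. J. Aldous, "Subspaces of $L^1$, via random measures," *Transactions of the American Mathematical Society*, vol. 267, pp. 445–463, 1981.

K. Ball, "An elementary introduction to modern convex geometry," in: *Flavors of Geometry*, pp. 1–58, Cambridge University Press, 1997.

O. Bousquet, D. Kane, and S. Moran, "The optimal approximation factor in density estimation," in: *Conference on Learning Theory*, 2019. arXiv:1902.05876.

L. Devroye, "The double kernel method in density estimation," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 25, pp. 533–580, 1989.

L. Devroye and G. Lugosi, "A universally acceptable smoothing factor for kernel density estimates," *Annals of Statistics*, vol. 24, pp. 2499–2512, 1996.

L. Devroye and G. Lugosi, "Nonasymptotic universal smoothing factors, kernel complexity and Yatracos classes," *Annals of Statistics*, vol. 25, pp. 2626–2637, 1997.

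L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer, New York, 2001.

M. Ermakov, "On uniform consistency of nonparametric tests I," *Journal of Mathematical Sciences*, vol. 258, 2021.

K. Fan, "Minimax theorems," *Proceedings of the National Academy of Sciences*, vol. 39, pp. 42–47, 1953.

A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, pp. 175–220, 1999.

P. R. Gerber and Y. Polyanskiy, "Likelihood-free hypothesis testing," *IEEE Transactions on Information Theory*, vol. 70, 2024. arXiv:2211.01126.

Z. Jia and Y. Polyanskiy, "Testing and estimation in orthosymmetric Gaussian sequence model," arXiv:2507.16734, 2025.

J. Jiao, Y. Han, and T. Weissman, "Minimax estimation of the $L_1$ distance," *IEEE Transactions on Information Theory*, vol. 64, pp. 6672–6706, 2018.

L. Le Cam and L. Schwartz, "A necessary and sufficient condition for the existence of consistent estimates," *Annals of Mathematical Statistics*, vol. 31, pp. 140–150, 1960.

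R. LePage, M. Woodroofe, and J. Zinn, "Convergence to a stable distribution via order statistics," *Annals of Probability*, vol. 9, pp. 624–632, 1981.

O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, vol. 113, pp. 221–253, 1999.

S. Mahalanabis and D. Štefankovič, "Density estimation in linear time," in: *Conference on Learning Theory*, 2008. arXiv:0712.2869.

A. Montanari, "Estimating random variables from random sparse observations," *European Transactions on Telecommunications*, vol. 19, pp. 385–403, 2008.

P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in: *ACM-SIAM Symposium on Discrete Algorithms*, pp. 373–387, 2012.

C. J. Stone, "An asymptotically optimal window selection rule for kernel density estimates," *Annals of Statistics*, vol. 12, pp. 1285–1297, 1984.

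S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Mathematica*, vol. 58, pp. 197–208, 1976.

Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Annals of Statistics*, vol. 13, pp. 768–774, 1985.

V. M. Zolotarev, *One-Dimensional Stable Distributions*, American Mathematical Society, Providence, 1986.
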